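# Nearly Tight Memory Bounds for Deterministic 3-Round k-Means with Outliers on a Fixed Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete k-means with $z$ outliers asks for $k$ centers among $n$ points of a metric space that minimize the sum of squared distances, once the $z$ largest are discarded. Dandolo, Pietracaprina and Pucci showed that, in constant doubling dimension, three MapReduce rounds and local memory $O(\sqrt{n(k+z)}\log^2 n)$ suffice to approach the ratio of any sequential solver. We study how far this bound can be lowered in the setting of their algorithm: the input starts from a fixed partition, points are accessed only through distances, and one final reducer picks the centers among the points it receives.

Let $k\ge2$, and let $k+z$ be at most a small constant fraction of $n$. For every fixed ratio below 4, we prove that deterministic 3-round algorithms with linear aggregate memory need local memory $\Omega(\sqrt{nk}+z)$, in a constant doubling dimension that depends on the ratio. For fixed dimension and accuracy, we give such an algorithm with local memory $O(\sqrt{nk\log(n/k)}+z)$, where the logarithm disappears unless $z$ is close to $\sqrt{nk}$. Finally, if the partition stays fixed, randomization and polynomial aggregate memory cannot lower the exponent $1/2$ of $n$ below $1/2-1/(4D+6)$, for constant $k$ and every sufficiently large constant doubling dimension $D$.

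## 1 Introduction

Center-based clustering summarizes a dataset by a few representatives. In a general metric space, where objects can be compared but not averaged, the representatives must be input points. The *discrete k-means* problem asks for $k$ such centers minimizing the sum of squared distances from each point to its nearest center. Since a few erroneous points can dominate this sum, the variant *with $z$ outliers* [5] leaves out its $z$ largest terms.

On large inputs, the usual approach is to split the data into blocks, summarize the blocks in parallel, and solve the problem on the union of the summaries. In the discrete problem, a summary must approximate costs and must also retain good centers. The second task is not local, because a point that is irrelevant to its own block may be the only good center for a cluster stored elsewhere. Dropping such points can increase the cost by a factor approaching 4.

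Dandolo, Pietracaprina and Pucci [9] avoid this loss with a 3-round MapReduce algorithm, in which every block sees the summaries of all blocks before selecting its representatives. Given an $\alpha$-approximate solver for weighted instances, they obtain ratio $\alpha+O(\gamma)$ with local memory
$$O\big(\sqrt{n(k+z)}\,(c/\gamma)^{2D}\log^2 n\big),$$
where $D$ is the doubling dimension and $c$ is a constant. If the factor 4 is tolerated, the middle round can instead merge summaries, and the dependence on $n$ drops to about $n^{1/3}$. This paper asks whether the square root is necessary, and which of the other factors can be removed.

### 1.1 Related Work

The algorithm of [9] builds on the exponential grids of Har-Peled and Mazumdar [15] and on the outlier-free algorithm of Mazzetto, Pietracaprina and Pucci [16]; see also the journal version [10]. To our knowledge, it has the best local memory known for this guarantee in three rounds. Guha, Li and Zhang [14] make the dependence on $z$ additive, with $\tilde O(Lk+z)$ communication among $L$ sites, but obtain a constant-factor bicriteria solution for k-means. With more rounds, Bhore et al. [4] obtain constant-factor bicriteria solutions without outliers in doubling metrics, using local memory $n^\sigma$ for any constant $\sigma>0$.

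The lower bounds we know of do not explain the square root. Chen et al. [7] prove that $\Omega(Lk)$ bits of total communication are needed for any finite ratio, but three rounds can spread this load over many reducers. The polynomial method of Roughgarden, Vassilvitskii and Wang [18] gives bounds of about $\log_M n$ rounds for local memory $M$, which stop at $M\approx n^{1/3}$ for three rounds.

The difficulty of retaining good centers appears in the one-pass, high-dimensional medoid lower bound of Charikar and Waingarten [6]. It also appears in the $\Omega(\log n/\log\log n)$ bound of Prabhu, Schwiegelshohn and Shyam [17] for coresets that lose less than a factor 4. For k-center with outliers, de Berg, Biabani and Monemizadeh [11] prove an $\Omega(k+z)$ bound for streaming coresets.

### 1.2 Our Contribution

We consider 3-round algorithms that start from a fixed partition, treat points as atomic objects with a distance oracle, and end in a single reducer (Definition 1). This class contains the algorithms of [9, 16]. Routing may depend on the data, and our lower bounds allow unlimited computation and side information.

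Let the aggregate memory be $tn$. The lower bounds below assume $k\ge 2$, with $k$ and $z$ small enough relative to $n$ and $t$ as specified in the theorems.

1. **Deterministic algorithms** need local memory $\Omega(\sqrt{nk/t})$ for every fixed ratio below $4-12/(2^D-2)$, where $D\ge3$ (Theorem 1). For fixed $D$ and $\gamma$ and $z=O(k)$, the bound of [9] is therefore optimal up to logarithmic factors among deterministic algorithms of this class with near-linear aggregate memory.

2. **Randomized algorithms** need, for the same ratios, local memory
$$\Omega\Big(k\,\big(n/(k\log (tn))\big)^{\frac12-\frac1{4D+6}}\Big)$$
(Theorem 2). Both bounds extend to bicriteria solutions.

3. **Outliers** force local memory $\Omega(\min\{z,n/t\})$ for every finite ratio, if neither $k$ nor $z$ may be exceeded (Theorem 3).

4. **A deterministic algorithm** attains ratio $\alpha(1+O(\gamma))$ with linear aggregate memory. Once $n/k$ exceeds a threshold depending on $D$ and $\gamma$, its local memory is $O(\sqrt{nk\ell}+z)$ with an absolute hidden constant (Theorem 4). Here $\ell\le2+\log(n/k)$, and $\ell=O(1/\epsilon)$ when $z\le k(n/k)^{1/2-\epsilon}$.

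For large $n/k$, the last result removes the factor $(c/\gamma)^{2D}$ from the bound of [9], reduces its $\log^2 n$ to $\sqrt{\ell}$, and replaces $\sqrt{nz}$ by $z$. The remaining gap to the deterministic lower bound is $O(\sqrt{\log(n/k)})$, and arises only for $z$ close to $\sqrt{nk}$.

The first two lower bounds use inputs that no block can tell apart from its internal distances. In the first, most of a cluster is moved next to a prospective center, unnoticed by the reducers holding that center. In the second, a reducer may see that it holds a good center, but cannot tell whether many other reducers hold equally good ones.

**Organization of the paper.** Section 2 gives definitions and basic tools. Section 3 proves the lower bounds, and Section 4 presents the algorithm. Section 5 lists the questions left open.

## 2 Preliminaries

The input $P$ is a multiset of $n$ labelled points of a metric space with distance $d$. A point of integer weight $w$ stands for $w$ copies, and logarithms are in base 2. Table 1 gives the notation for costs. For $\alpha,\rho,\tau\ge1$, an *$(\alpha,\rho,\tau)$-approximation* is a set $S\subseteq P$ of at most $\rho k$ centers with $\mathrm{cost}_{\tau z}(P,S)\le\alpha\,\mathrm{OPT}$.

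| Symbol | Meaning |
|---|---|
| $d(p,S)$ | $\min_{s\in S}d(p,s)$ |
| $\mathrm{cost}_y(Q,S)$ | sum of $d(p,S)^2$ over $p\in Q$, without the $\lfloor y\rfloor$ largest terms |
| $\mathrm{OPT}_{k,y}(Q)$ | minimum of $\mathrm{cost}_y(Q,S)$ over sets $S\subseteq Q$ of at most $k$ points |
| $\mathrm{OPT}$ | $\mathrm{OPT}_{k,z}(P)$ |
| $\lVert e\rVert$ | $(\sum_p e(p)^2)^{1/2}$ |

*Table 1: Notation.*

**Fact 1.** *(a) For every nonempty $Q$ and every $S$, there is $S'\subseteq Q$ with $|S'|\le|S|$ and $d(p,S')\le2d(p,S)$ for all $p\in Q$.*

*(b) If $Q'$ arises from $Q$ by moving each point $p$ by at most $e(p)$, then $\sqrt{\mathrm{cost}_y(Q,S)}$ and $\sqrt{\mathrm{cost}_y(Q',S)}$ differ by at most $\|e\|$.*

*Proof.* For (a), replace each center by its nearest point of $Q$. For (b), apply Minkowski's inequality to the points retained in either cost. ∎

The next fact uses distance truncation, a standard form of the penalty approach of [5].

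**Fact 2.** *For an absolute integer constant $\beta$, there is a deterministic polynomial-time procedure* `Robust`$(Q,k,q)$ *that returns at most $k$ points $S\subseteq Q$ with $\mathrm{cost}_{\beta q}(Q,S)\le\beta\,\mathrm{OPT}_{k,q}(Q)$.*

*Proof.* Metric k-means without outliers has a deterministic polynomial-time 10-approximation [2], which settles the case $q=0$. Let $v=\mathrm{OPT}_{k,q}(Q)$. If $v=0$, the $k$ most frequent locations are optimal.

Otherwise, take $\theta$ with $v\le q\theta^2\le2v$ and run the 10-approximation in the metric $\min\{d,\theta\}$. The resulting truncated cost is at most $10(v+q\theta^2)\le\min\{20q\theta^2,30v\}$. Hence at most $20q$ points are farther than $\theta$ from the centers, and the others cost at most $30v$.

Since $v$ is within a factor $|Q|$ of a squared pairwise distance, polynomially many guesses include a suitable $\theta$. Set $\beta=30$ and return the solution of least $\mathrm{cost}_{\beta q}$ among all those considered. ∎

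**Doubling Dimension.** The input has doubling dimension at most $D$ if each of its balls is covered by $2^D$ balls of half the radius centered at input points. We assume $D\ge1$. Iterating the definition gives the usual packing bound [16, Lemma 3.2].

**Fact 3.** *For $0<\epsilon<1$, a subset of a ball of radius $r$ whose pairwise distances exceed $\epsilon r$ has at most $(4/\epsilon)^D$ points.*

**Model of Computation.** Points can be copied, and a reducer can evaluate the distance between any two points it holds. This treatment of points as atomic objects is analogous to the tuple-based model of [3].

**Definition 1.** A *partitioned 3-round algorithm* uses a partition of the labels into *blocks* $P_1,\dots,P_L$, fixed independently of the input and of any random bits.

- In Round 1, reducer $i$ holds $P_i$. As a function of the distances within $P_i$, it sends copies of its points to reducers of Round 2. Let $Q_B$ be the set of points received by reducer $B$.
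- In Round 2, each reducer $B$ forwards a subset of $Q_B$. The choice is a function of the distances within $Q_B$ and of the distances within each of the $L$ blocks. Let $F$ be the set of all forwarded points.
- In Round 3, a single reducer outputs a set of centers $S\subseteq F$.

The algorithm has *local memory* $M$ if all the sets $P_i$, $Q_B$ and $F$ have size at most $M$. It has *aggregate memory* $tn$, with $t\ge1$, if $\sum_B|Q_B|\le tn$.

Every reducer of Round 2 thus knows, for free, all that was learned in Round 1. Our lower bounds hold even if the last reducer knows the whole metric. Our upper bound also counts all the numbers that a reducer receives, but not the workspace of sequential subroutines.

A randomized algorithm has a shared random seed. On each input, it must meet its memory bounds with probability at least $1-1/n$, and its approximation guarantee with probability at least $1/2$. In particular, $\mathbb E|F|\le M+1\le2M$.

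For any $N$ with $M\le N\le n$, blocks can be merged greedily so that all their sizes lie in $[N,3N)$. The functional dependencies in Definition 1 and the bounds on $Q_B$ and $F$ remain valid, and now $L>n/(3N)$. We call this *merging to size $N$*.

## 3 Lower bounds for three rounds

Subsection 3.1 constructs the space that contains all our hard inputs. The next three subsections prove the three lower bounds.

### 3.1 The hard metric space

Fix an integer $D\ge3$, and let $\lambda=2^D$ and $b=\lambda-2$. For integers $\kappa,h\ge1$, the space $\mathcal H(\kappa,h)$ has a *site* for each pair $(j,x)\in\mathbb Z_\kappa\times\mathbb Z_\lambda^h$. The sites with first coordinate $j$ form *region* $j$.

Each site has $\lambda$ positions: one *hub*, $b$ *rim* positions and one *spare* position. There is one further position, the *depot*. With $\Lambda=2^{h+2}$, the distances between distinct positions are as follows.

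- Within a site, the hub is at distance 1 from each rim position, and all other distances are 2.
- Between distinct sites $(j,x)$ and $(j,x')$, the distance is $2^{i+1}$, where $i$ is the largest index with $x_i\ne x'_i$.
- Between distinct regions, the distance is $\Lambda$ times their distance on the cycle $\mathbb Z_\kappa$.
- The depot is at distance $\kappa\Lambda$ from every other position.

This is a metric, because each level replaces the points of a metric space by sets whose diameter is at most half its minimum distance. A region has diameter $2^{h+1}$. Translating all sites by an element of $\mathbb Z_\kappa\times\mathbb Z_\lambda^h$ is an isometry.

**Lemma 1.** *Every multiset in $\mathcal H(\kappa,h)$ has doubling dimension at most $D$.*

*Proof.* It suffices to split each ball of radius $r$, other than a singleton, into at most $\lambda$ sets of diameter at most $r/2$.

- If $r<4$, the ball lies in one site, and we use singletons.
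- If $4\le r<\Lambda$, let $i=\lfloor\log r\rfloor-1$. The ball consists of sites of one region that agree in all coordinates beyond $i$, and we split according to coordinate $i$.
- If $\Lambda\le r<\kappa\Lambda$, the ball is an arc of regions of length at most $2r$, which we split into four arcs.
- If $r\ge\kappa\Lambda$, we separate the depot from the rest. ∎

Our inputs contain coincident points, but this is inessential. Let $u(p_i,p_j)=4^{-\min\{i,j\}}$ for distinct labels $i,j$, and replace $d$ by $\max\{d,\epsilon u\}$ for a tiny $\epsilon>0$. Balls of $u$ split into two sets of at most half the diameter, so Lemma 1 still holds. Since $u$ depends only on labels, indistinguishable inputs remain so.

For the next two subsections, fix $\rho\ge1$ and
$$1\le\alpha<4-\frac{12\rho}{2^D-2}.\tag{1}$$
Choose $\eta\in(0,1)$ so small that
$$4\big(1-22\eta-3\rho(1+\eta)/b\big)>\alpha(1+\eta).$$

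Suppose that $M\ge\kappa b/\eta$ and that the blocks have been merged to size $M$. To make $P_i$ a *client block*, distribute its points, called *clients*, as evenly as possible among the pairs $(u,y)\in\mathbb Z_\kappa\times\{1,\dots,b\}$. The clients with first coordinate $u$ form *cell* $u$. A cell is placed at a site by putting its clients with second coordinate $y$ at rim position $y$. The $\kappa$ cells of a block are always placed in distinct regions.

Each pair $(u,y)$ receives at most $(1+\eta)|P_i|/(\kappa b)$ clients. Therefore:

- a cell contains at most $6M/\kappa$ clients;
- a region contains at most $2n/\kappa$ clients;
- a position contains at most $(1+\eta)n/(\kappa b)$ clients.

A client is *served* if $F$ contains a point located at the hub of its site.

**Lemma 2.** *Suppose that $k\le3\kappa$, $\tau z\le\eta n$ and $\mathrm{OPT}\le(1+\eta)n$, and that all but $\eta n$ points are clients. If at most $20\eta n$ clients are served, then $F$ contains no $(\alpha,\rho,\tau)$-approximation.*

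*Proof.* Let $S\subseteq F$ with $|S|\le\rho k$. At most $3\rho(1+\eta)n/b$ clients share a position with a center. Every other unserved client is at distance at least 2 from $S$. Hence
$$\mathrm{cost}_{\tau z}(P,S)\ge4n\big(1-22\eta-3\rho(1+\eta)/b\big)>\alpha\,\mathrm{OPT}.\qquad∎$$

### 3.2 Deterministic algorithms

There are about $Lk\approx nk/M$ cells in all. If $M$ is much smaller than $\sqrt{nk}$, a reducer sees only a small fraction of them. It could try to concentrate on one region, but a block cannot tell which of its cells lies there.

**Theorem 1.** *For $D,\rho,\alpha$ as in (1), there is $c>0$ with the following property. Let $k\ge2$, $tk\le cn$ and $\tau z\le cn$. Suppose that a deterministic partitioned 3-round algorithm with aggregate memory $tn$ returns an $(\alpha,\rho,\tau)$-approximation on every $n$-point input of doubling dimension at most $D$. Then its local memory exceeds $c\sqrt{nk/t}$.*

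*Proof.* Suppose that $M\le c\sqrt{nk/t}$, and let $\kappa=\lfloor k/2\rfloor$. Let $m$ be the least power of $\lambda$ that is at least $\max\{M/\kappa,b/\eta\}$, and raise $M$ to $\kappa m$. Let $a$ be the least power of $\lambda$ that is at least $\eta^{-2}$, and write $s=am=\lambda^h$.

The hypotheses give $tM^2/\kappa\le\lambda^2\max\{3c^2,cb^2/\eta^2\}\,n$. For $c$ small enough, we thus have
$$18a^2tM^2/\kappa\le\eta n.\tag{2}$$
Merge the blocks to size $M$. By (2), $3aM\le\eta n$, and so $L>a$. We work in $\mathcal H(\kappa,h)$.

*Candidates.* Let $T$ be the set of the $M$ sites whose last $\log_\lambda a$ coordinates are zero. The sites are partitioned into $a$ translates of $T$. Consider a reference input in which every block has one point at each hub of $T$, and its remaining points at the spare position of site $(0,0)$. On this input, the $a$ blocks that send the fewest copies to Round 2 send at most $atn/L\le3atM$ copies altogether.

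In the hard inputs, these $a$ blocks keep their layouts, shifted to the $a$ different translates of $T$. Their internal distances are unchanged, and so is their routing. Every hub now holds exactly one point, which we call a *candidate*.

*Clients.* All other blocks are client blocks. Block $i$ is given a rotation $r_i\in\mathbb Z_\kappa$, and its cell $u$ is placed at some site of region $u+r_i$. The distances within the block depend neither on $r_i$ nor on the sites chosen. Consequently, the sets $Q_B$ are the same for all these choices.

For a candidate $p$, let $N(p)$ be the union of the sets $Q_B$ that contain $p$. Then
$$\sum_p|N(p)|\le3atM^2.$$
Say that $p$ *pins* a cell if the cell lies in the region of $p$ and meets $N(p)$. Let $w(p)$ be the number of clients in the cells pinned by $p$. Under uniformly random rotations, a given cell lies in the region of $p$ with probability $1/\kappa$. We can therefore fix rotations for which
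$$\frac1s\sum_p w(p)\le\frac1s\cdot\frac{3atM^2}{\kappa}\cdot\frac{6M}{\kappa}=\frac{18tM^2}{\kappa}\le\eta n.\tag{3}$$

*The inputs.* An input is specified by a state $\sigma_j$ for each region $j$, which is either $\bot$ or one of the $s$ candidates of the region. If $\sigma_j=\bot$, all the cells of the region are placed at site $(j,0)$. If $\sigma_j=p$, the cells pinned by $p$ stay at $(j,0)$, and all the others are placed at the site of $p$.

Choose as centers the candidates at the sites $(j,0)$ and all the states $\sigma_j\ne\bot$. These are at most $2\kappa\le k$ points. Each client pays 1. The at most $3aM$ other points pay at most $4^{h+1}\le4s$ each, for a total of at most $12a^2M^2/\kappa\le\eta n$. Thus $\mathrm{OPT}\le(1+\eta)n$ for all choices of states.

*Few of the chosen candidates are forwarded.* Changing $\sigma_j$ from $\bot$ to $p$ moves no point of $N(p)$ and changes no distance within a block. Every reducer holding $p$ therefore behaves as before, so the change does not affect whether $p\in F$.

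Choose the states independently, with $\sigma_j=\bot$ with probability $\eta$, and $\sigma_j$ a uniformly random candidate of region $j$ otherwise. For each candidate $p$ of region $j$,
$$\Pr[\sigma_j=p\text{ and }p\in F]=\frac{1-\eta}{s}\Pr[p\in F\mid\sigma_j=\bot]\le\frac{\Pr[p\in F]}{\eta s}.$$
Summing over all candidates, the expected number of regions with $\sigma_j\in F$ is at most $M/(\eta s)=\kappa/(\eta a)\le\eta\kappa$.

If a client of region $j$ is served, then $\sigma_j=\bot$, or $\sigma_j\in F$, or its cell is pinned by $\sigma_j$. By (3), these three cases account in expectation for at most $2\eta n+2\eta n+\eta n$ clients. Some input thus has at most $5\eta n$ served clients, and by Lemma 2 the algorithm fails on it. ∎

### 3.3 Randomization and larger aggregate memory

The previous proof adapts the input to the routing, and weakens when points are heavily replicated. We now use an input distribution that is independent of the routing.

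**Theorem 2.** *For $D,\rho,\alpha$ as in (1), there is $c>0$ with the following property. Let $k\ge2$, $k\log(tn)\le cn$ and $\tau z\le cn$. Suppose that a randomized partitioned 3-round algorithm with aggregate memory $tn$ returns an $(\alpha,\rho,\tau)$-approximation on $n$-point inputs of doubling dimension at most $D$. Then its local memory exceeds*
$$c\,k\left(\frac{n}{k\log(tn)}\right)^{\frac{D+1}{2D+3}}.$$

*Proof.* Suppose otherwise. Let $\kappa=k-1$ and $q=\lceil\log(tn^3)\rceil+1$. Let $h$ be the least integer with $\mu:=2^{(D+1)h}\ge\max\{M/\kappa,b/\eta\}$, and raise $M$ to $\kappa\mu$. Set
$$s=\lambda^h,\qquad K=2^h,\qquad g=\lceil4\mu/\eta^2\rceil,\qquad a=2qg.$$
Then $M=\kappa sK$ and $a\le10q\mu/\eta^2$.

Both $3aKM$ and $a\kappa s4^{h+1}$ are at most $40q\kappa\,2^{(2D+3)h}/\eta^2$. By the hypotheses, this quantity divided by $n$ tends to zero with $c$. We may therefore assume
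$$3aKM\le\eta n,\qquad a\kappa s\,4^{h+1}\le\eta n.\tag{4}$$
Merge the blocks to size $M$, so that $L>aK$, and work in $\mathcal H(\kappa,h)$.

*Candidates and clients.* In the reference input, every block has one point, called a *candidate*, at the spare position of each of the $\kappa s$ sites. Its other points are at the depot. The internal distances of such a block do not change under translation, or when candidates move to the hubs of their sites. Call a seed *good* if the algorithm meets its memory bounds on the reference input with that seed.

Fix $a$ disjoint groups of $K$ blocks. Independently for each group, choose one block uniformly at random, and give it its reference layout shifted by a uniformly random translation. All other blocks are client blocks, with cell $j$ at site $(j,0)$. The $a$ candidates that land at site $(j,0)$ are the *contenders* of region $j$.

Let $\mathcal E$ be the event that every $Q_B$ contains fewer than $q$ contenders of each region. Fix a good seed, a reducer $B$ and a region $j$. On the reference input, $B$ receives at most $M$ candidates, and each becomes a contender of region $j$ with probability at most $1/(K\kappa s)=1/M$. The number of contenders of region $j$ in $Q_B$ is thus a sum of $a$ independent indicators, one per group, with total mean at most 1. It reaches $q$ with probability at most $1/q!\le2^{1-q}$.

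At most $tn$ reducers receive points on the reference input. A union bound over these reducers and the regions, together with the probability of a bad seed, gives $\Pr[\mathcal E]\ge1-2/n$.

*Good centers.* Independently for each region $j$, move a set $X_j$ of its contenders to the hub of site $(j,0)$.

- With probability $1-\eta$, the region is *sparse*, and $X_j$ is a uniformly random singleton.
- With probability $\eta$, the region is *crowded*, and $X_j$ is a uniformly random set of $g$ contenders.

These moves affect neither the sets $Q_B$ nor the event $\mathcal E$. Taking one center in each $X_j$ and one at the depot, (4) gives $\mathrm{OPT}\le(1+\eta)n$. Also by (4), all but $\eta n$ points are clients.

*Comparing sparse and crowded regions.* Fix the seed, the chosen blocks and their translations so that $\mathcal E$ holds. Fix a region $j$ and all the sets $X_{j'}$ with $j'\ne j$. Let $Y$ be the set of contenders $p$ of region $j$ that are forwarded when $X_j=\{p\}$. For each $p\in Y$, fix a reducer $B_p$ that forwards it in that case.

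Condition on region $j$ being crowded and on $p\in X_j$. The probability that $X_j$ contains another contender held by $B_p$ is at most $qg/a=1/2$. If it contains none, $B_p$ has the same view as when $X_j=\{p\}$, and so it forwards $p$.

Let $f_j$ be the number of contenders of region $j$ in $F$. Over the choice of $X_j$ alone, we obtain $\mathbb E f_j\ge\eta|Y|g/(2a)$. Hence
$$\Pr[j\text{ is sparse and }X_j\subseteq F]\le\frac{|Y|}{a}\le\frac{2\,\mathbb E f_j}{\eta g}.$$

Now average over all that was fixed, and sum over $j$. The expected number of sparse regions with $X_j\subseteq F$ is at most
$$\frac{2\,\mathbb E|F|}{\eta g}+\frac{2\kappa}{n}\le\frac{4M}{\eta g}+\frac{2\kappa}{n}\le2\eta\kappa.$$
Served clients lie in these regions or in crowded ones, so their expected number is at most $6\eta n$. By Markov's inequality and Lemma 2, the algorithm succeeds on the random input with probability at most $3/10$, a contradiction. ∎

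**Remark (the threshold 4).** As $D$ grows, (1) covers every ratio below 4. Standard merging of summaries [15, 16] shows that neither theorem extends to a ratio above 4.

Fix $D$ and $\gamma$. The first-round construction of [9, Lemma 2], applied to one multiset $Q$, moves its points onto at most $N=O((k+z)\log n)$ of them, with total squared displacement at most $4\gamma^2\,\mathrm{OPT}_{k+z,0}(Q)$. Assume $N\le n$ and let $f=\lceil(n/N)^{1/3}\rceil$. Apply the construction to $f^2$ blocks in Round 1, and to unions of $f$ summaries in Round 2.

By Fact 1 and the inequality $\mathrm{OPT}_{k+z,0}(P)\le\mathrm{OPT}$, the total squared displacement is $O(\gamma^2)\,\mathrm{OPT}$. By Fact 1 again, an optimal solution on the resulting multiset has ratio $4+O(\gamma)$. The local memory is only $O(n^{1/3}N^{2/3})$.

### 3.4 Dependence on the number of outliers

As in [11], we use isolated points to force the algorithm to find one close pair. We then count the pairs that meet in a reducer, in the manner of [1].

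**Theorem 3.** *Let $k\ge2$ and $k+z\le n/2$. Suppose that, for some finite $\alpha$, a randomized partitioned 3-round algorithm with aggregate memory $tn$ returns an $(\alpha,1,1)$-approximation on $n$-point inputs of doubling dimension at most 3. Then its local memory is at least $\min\{z/128,\;n/(512t)\}$.*

*Proof.* Suppose that $M$ is smaller. Let $s=8^{h_0}\in[8M,64M)$ and merge the blocks to size $s$. Then $L\ge2$, $2s<z$ and $4s\le n/2$. Work in $\mathcal H(1,h)$ with $D=3$ and $h$ large. Let $T$ be the subgroup of the $s$ sites whose coordinates beyond $h_0$ are zero.

In the reference input, each block has one *marked* point at the first rim position of every site of $T$, and its other points at the depot. With probability at least $1-1/n$, at most $tnM$ ordered pairs of points meet in a reducer of Round 2.

Build a random input $P$ by choosing an ordered pair of distinct blocks uniformly at random. The first keeps its reference layout. The second is translated by a uniformly random element of $T$, and uses the second rim position instead of the first. Both are routed as in the reference input. The other blocks contain at least $n-6s\ge k+z-2s$ points. Put $k+z-2s$ of them at distinct sites outside $T$, and the rest at the depot.

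Choose a uniformly random site of $T$, let $p$ and $p'$ be its two points, and obtain $P'$ by moving $p'$ onto $p$. Exactly $k+z$ points of $P'$ lie outside the depot, and among them only $p$ and $p'$ coincide. Centers at the depot, at $p$ and at $k-2$ further points leave exactly $z$ points uncovered, so the optimum is zero. A solution containing neither $p$ nor $p'$ leaves more than $z$ points uncovered. The algorithm can therefore succeed on $P'$ only if it forwards $p$ or $p'$.

The inputs $P$ and $P'$ differ only in the distance $d(p,p')$. They yield the same set $F$ unless $p$ and $p'$ meet in Round 2. The pair $(p,p')$ is uniform among the $L(L-1)s^2\ge n^2/18$ ordered pairs of marked points from distinct blocks. It thus meets with probability at most $1/n+18tM/n<1/8$.

On input $P$, the set $F$ is independent of the chosen site, so it contains $p$ or $p'$ with probability at most $\mathbb E|F|/s\le1/4$. The success probability on $P'$ is therefore below $1/2$, a contradiction. ∎

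## 4 A nearly matching MapReduce algorithm

As in [9], the first two rounds compute a weighted coreset, and the third runs a sequential solver on it. We borrow the greedy covering procedure of [16], and the idea of allocating outliers by means of geometrically spaced budgets from [14].

Two further steps give the improvement. First, distances to a rough solution are truncated, so that a single covering preserves both costs and good centers without any extra outliers. Second, every block is sent along two routes: in full to its own reducer, and in compressed form to a reducer shared with other blocks. Round 2 determines which version is accurate enough. For large $n/k$, few blocks need the full version, so few reducers contribute to the coreset.

### 4.1 Coreset construction

Let $0<\gamma\le1$, and let $\beta$ be the constant of Fact 2. Set
$$\nu=\frac nk,\qquad \delta=\frac{\gamma}{42\beta},\qquad \xi=2+\Big\lfloor\frac{\sqrt{nk}}{z+1}\Big\rfloor,\qquad \bar z=\beta(\xi+1)z.$$
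Note that $\bar z=O(\sqrt{nk}+z)$. We assume $\bar z<n$, since otherwise the whole input fits in one reducer.

Let $\ell$ be the least positive integer with $k\xi^{\ell-1}\ge z$, so that $\ell\le2+\log\nu$. The *budgets* are $0$ and the numbers $k\xi^j$ for $1\le j<\ell$. Finally, set
$$L=\big\lceil\sqrt{\nu/\ell}\,\big\rceil,\qquad K=\big\lceil2^{\sqrt{\log\nu}}\big\rceil,\qquad g=\big\lceil n/(LK)\big\rceil.$$
Split $P$ evenly into $L$ blocks, and the blocks into $\lceil L/K\rceil$ groups of at most $K$. Round 2 has one reducer for each block and one for each group.

**First Round.** The reducer holding $P_i$ does the following.

1. For each budget $q$, it computes $S_{i,q}=$ `Robust`$(P_i,2k,q)$ and $v_{i,q}=\mathrm{cost}_{\beta q}(P_i,S_{i,q})$. It assigns each retained point to a nearest center, and weights the centers accordingly.
2. It selects a set $G_i$ of $\min\{g,|P_i|\}$ points by farthest-first traversal [13]. It assigns every point of $P_i$ to a nearest point of $G_i$, weights $G_i$ accordingly, and sets $r_i=\max_{p\in P_i}d(p,G_i)$.
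3. It sends all the weighted sets $S_{i,q}$, the values $v_{i,q}$ and $r_i$ to every reducer of Round 2. It also sends $P_i$ to its block reducer and the weighted set $G_i$ to its group reducer.

**Second Round.** All reducers perform Steps 1 and 2 on the same data, and so obtain the same results.

1. By dynamic programming, choose budgets $q_i$ with $\sum_iq_i\le\xi z$ that minimize $V=\sum_iv_{i,q_i}$. Let $C$ be the weighted union of the sets $S_{i,q_i}$.
2. Compute $A=$ `Robust`$(C,k,z)$, and set
$$U=2V+2\,\mathrm{cost}_{\beta z}(C,A),\qquad R=\sqrt{U/n},\qquad\theta=\sqrt{U/(\bar z+k)}.$$
Block $i$ is *compressible* if $r_i\le\delta R$. A point $p$ is *far* if $d(p,A)>\theta$, and *near* otherwise.
3. A group reducer processes the union of the sets $G_i$ of its compressible blocks. A block reducer processes $P_i$ if that block is not compressible, and outputs nothing otherwise.
4. To process a weighted set, forward its far points unchanged. While near points remain, select one of them, $y$, and remove every remaining near point $p$ with $d(p,y)\le\delta\max\{R,d(p,A)\}$. Forward $y$ with the total weight removed.

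The forwarded points form the weighted coreset $T$. Following the assignments above gives each $p\in P$ a proxy $\pi(p)$, and $T$ is the multiset of these proxies.

**Lemma 3.** *We have $\mathrm{cost}_{\bar z}(P,A)\le U\le88\beta^2\,\mathrm{OPT}$. In particular, for every $y>0$, at most $\bar z+y$ input points satisfy $d(p,A)^2>U/y$.*

*Proof.* Let $S^*$ be an optimal solution with outlier set $Z^*$, and let $z_i=|Z^*\cap P_i|$. If $z_i\le k$, take the budget $q_i'=0$ and regard these outliers as additional centers. Otherwise, take the least budget $q'_i\ge z_i$, which is smaller than $\xi z_i$.

These budgets sum to at most $\xi z$. In both cases, Fact 1(a) gives
$$\mathrm{OPT}_{2k,q_i'}(P_i)\le4\,\mathrm{cost}_0(P_i\setminus Z^*,S^*).$$
Hence $V\le4\beta\,\mathrm{OPT}$.

The multiset $C$ arises from $P$ by deleting at most $\beta\xi z$ points and moving the others by total squared distance $V$. Fact 1(b) then gives $\mathrm{cost}_{\bar z}(P,A)\le U$. The two parts of Fact 1 together give $\mathrm{OPT}_{k,z}(C)\le8(V+\mathrm{OPT})$. Therefore
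$$U\le2V+16\beta(V+\mathrm{OPT})\le88\beta^2\,\mathrm{OPT}.$$
The last claim is Markov's inequality, applied to the points retained in $\mathrm{cost}_{\bar z}(P,A)$. ∎

**Lemma 4.** *Every $(\alpha,\rho,\tau)$-approximation for $T$ is an $(\alpha(1+4\gamma)^2,\rho,\tau)$-approximation for $P$.*

*Proof.* Let $f(p)=\min\{d(p,A),\theta\}$ and $e(p)=\delta(3R+f(p))$. The function $f$ is 1-Lipschitz, and Step 4 moves a point $y$ by at most $\delta(R+f(y))$. A point of a compressible block is first moved by at most $\delta R$. In all cases, $d(p,\pi(p))\le e(p)$.

By Lemma 3, $\|f\|^2\le U+\bar z\theta^2\le2U$. Thus
$$\|e\|\le\delta(3+\sqrt2)\sqrt U\le\gamma\sqrt{\mathrm{OPT}}.$$
Let $p\notin Z^*$, and let $s$ be its nearest center in $S^*$. Since $e$ is $\delta$-Lipschitz,
$$d(\pi(p),\pi(s))\le e(p)+d(p,s)+e(s)\le(1+\gamma)d(p,s)+2e(p).$$
Use $\pi(S^*)$ as centers for $T$, and discard one unit of weight for each point of $Z^*$. Minkowski's inequality gives
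$$\sqrt{\mathrm{OPT}_{k,z}(T)}\le(1+3\gamma)\sqrt{\mathrm{OPT}}.$$
If $S$ is an $(\alpha,\rho,\tau)$-approximation for $T$, Fact 1(b) now yields
$$\sqrt{\mathrm{cost}_{\tau z}(P,S)}\le\big(\sqrt\alpha\,(1+3\gamma)+\gamma\big)\sqrt{\mathrm{OPT}}\le\sqrt\alpha\,(1+4\gamma)\sqrt{\mathrm{OPT}}.\qquad∎$$

### 4.2 Size of the coreset

**Lemma 5.** *Let $\Gamma=k(8/\delta)^D(2+\log\nu)$. At most $2L\Gamma+2\bar z+k$ points are forwarded. Moreover, there is an absolute constant $c_0$ such that, if*
$$\log\nu\ge c_0\big(D\log(2/\gamma)\big)^2,\tag{5}$$
*then $O(\sqrt{nk}+z)$ points are forwarded, with an absolute hidden constant.*

*Proof.* By Lemma 3, there are at most $2\bar z+k$ far points.

Classify the near points $y$ selected by one reducer according to their nearest center in $A$ and the least $j\ge0$ with $d(y,A)\le2^jR$. Since $\theta\le R\sqrt\nu$, there are at most $k(2+\log\nu)$ classes. A class lies in a ball of radius $2^jR$, and its pairwise distances exceed $\delta2^{j-1}R$. By Fact 3, each reducer forwards at most $\Gamma$ near points. There are at most $2L$ reducers, which proves the first claim.

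For the second claim, note that $g/k\ge\sqrt\nu/(2K)$ and $\sqrt{\log\nu}\le\log K\le1+\sqrt{\log\nu}$. For $c_0$ large enough, (5) therefore implies
$$\Gamma\le kK\le k(4K/\delta)^D\le g/2.\tag{6}$$

If block $i$ is not compressible, then $G_i$ has $g$ points. Their pairwise distances are at least $r_i>\delta R$, by the farthest-first rule. By Fact 3 and (6), at most $g/2$ of them lie within distance $KR$ of $A$. Each such block thus has at least $g/2$ points beyond that distance, while by Lemma 3 the whole input has at most $\bar z+n/K^2$. The number of blocks that are not compressible is therefore at most
$$\frac{2(\bar z+n/K^2)}{g}\le\frac{2\bar z}{g}+\frac{2L}{K}.$$
Adding the group reducers and using (6), the number of forwarded near points is at most
$$kK\Big(\frac{3L}{K}+1+\frac{2\bar z}{g}\Big)\le3kL+kK+\bar z.$$
Both $L$ and $K$ are $O(\sqrt\nu)$, so this is $O(\sqrt{nk}+z)$. ∎

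### 4.3 Complete algorithm

In Round 3, one reducer receives $T$ and runs a sequential solver for weighted instances.

**Theorem 4.** *Given $0<\gamma\le1$ and an $(\alpha,\rho,\tau)$-approximate solver for weighted instances, the above partitioned 3-round algorithm returns an $(\alpha(1+4\gamma)^2,\rho,\tau)$-approximation. Its first two rounds are deterministic, take polynomial time, and do not use $D$. Its aggregate memory is $O(n)$, and its local memory is*
$$O\big(\sqrt{nk}\,(c/\gamma)^D\log(2n/k)+z\big)$$
*for an absolute constant $c$. Under condition (5), its local memory is $O(\sqrt{nk\ell}+z)$. All hidden constants are absolute.*

*Proof.* Lemma 4 gives the approximation guarantee. In the first two rounds, each reducer receives $O(n/L+Kg+Lk\ell)=O(\sqrt{nk\ell})$ points and numbers. There are $O(\sqrt{\nu/\ell})$ reducers, so the aggregate memory is $O(n)$. Lemma 5 bounds the input of the last reducer. ∎

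**Corollary 1.** *Fix an integer $D\ge3$, a ratio $1<\alpha<4-12/(2^D-2)$, and a sufficiently large constant $t$. Let $k\ge2$, and let $k+z$ be at most a sufficiently small constant fraction of $n$. Let $M^*$ be the least local memory of a deterministic partitioned 3-round algorithm, with aggregate memory $tn$ and unrestricted local computation, that returns an $(\alpha,1,1)$-approximation in doubling dimension at most $D$. Then*
$$\Omega\big(\sqrt{nk}+z\big)\le M^*\le O\big(\sqrt{nk\log(n/k)}+z\big).$$
*Moreover, $M^*=\Theta(\sqrt{nk}+z)$ if $z\le k(n/k)^{1/2-\epsilon}$ for a constant $\epsilon>0$, or if $z\ge\sqrt{nk\log(n/k)}$.*

*Proof.* The lower bound combines Theorems 1 and 3. For the upper bound, apply Theorem 4 with an exact solver and a constant $\gamma$ such that $(1+4\gamma)^2\le\alpha$. If (5) fails, then $\nu$ is bounded by a constant and $n=O(\sqrt{nk})$.

If $z\le k$, then $\ell=1$. If $k<z\le k\nu^{1/2-\epsilon}$, then $\xi\ge\max\{2,\nu^\epsilon/2\}$, and hence $\ell=O(1/\epsilon)$. If $z\ge\sqrt{nk\log\nu}$, the term $z$ dominates. ∎

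## 5 Conclusions

For deterministic partitioned 3-round algorithms with linear aggregate memory, near-optimal discrete k-means with outliers in a fixed doubling dimension $D\ge3$ requires local memory $\Omega(\sqrt{nk}+z)$, in the parameter range of Corollary 1. This bound is attained except for $z$ near $\sqrt{nk}$, where a gap of $O(\sqrt{\log(n/k)})$ remains. The square root of $n$ in [9] is thus necessary in this setting. Its product with $\sqrt z$ is avoidable, and so is the factor exponential in $D$ when $n/k$ is large.

We have not shown that the exponent in Theorem 2 is attained by a randomized algorithm. Our lower bounds also do not cover algorithms that randomly partition or replicate the input before Round 1, read coordinates, or produce their output on several machines. Determining the 3-round memory requirement in these settings is left for future work.
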